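# N+1 Trajectories Suffice: Exact Minimax Scheduling Against N Agents Whose Occupation Windows Obey a Common Shrinking Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that shares a resource with non-cooperative agents is usually required to keep one trajectory that avoids all their possible occupation times. This requirement ignores future observations. In this article, we solve the multi-stage minimax problem for one controlled agent and $N$ others, assuming that their windows of possible occupation times shrink according to a known common bound. A cost can be guaranteed if and only if some tree of at most $N+1$ trajectories within that cost violates a counting condition of Hall type. The dynamics and the cost of the controlled agent are arbitrary, and on a finite model the condition is decided in time linear in $N$. Under exact sampled observations, the resulting policy is optimal against agents that have only common positive speed limits. For inertial agents with a positive minimum speed, resource demand $L\to0$ and $N=\lfloor L^{-\theta}\rfloor$, we determine the limit of the worst-case optimal cost for every $0<\theta<1$. It is finite and strictly smaller than under the usual requirement, whose cost diverges for $\theta>2/3$.

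## I. Introduction

Vehicles and robots often need exclusive use of a region such as a traffic intersection. Because of inertia, they must prepare their passage long before it starts. If all agents obey one protocol, time slots can be reserved for them [3], [4]. Otherwise, an agent has to plan while the occupation times of the others are still uncertain.

Work on the latter problem falls into two categories. The first computes, for each non-cooperative agent, the window of times at which it may occupy the resource, and keeps available one trajectory that avoids all windows. This covers the supervisors of Ahn et al. [5], and a similar fallback is used in fail-safe planning [6]. Yang and Shen [1] call this requirement the *robust safety condition*. They introduce a scheduling cost and a one-step minimax policy for two agents, which they extend to mixed traffic in [2]. Their policy is provably safe, while its efficiency against non-cooperative agents is assessed by simulation.

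The second category plans with future observations in mind. Reachability methods [7] work in the joint state space, and min-max feedback control [8] enumerates disturbance sequences. Both grow exponentially with the number of agents. Contingency planners [9] optimize a small tree of trajectories instead, but the choice of branching times and the scaling to many agents remain difficult [10]. In differential games, it is known that a faster evader can escape finitely many slower pursuers [11], [12]. The fixed-time game on a line has been studied in detail for two pursuers [13].

However, we know of no result that gives the optimal causal scheduling cost against many agents, or the size of the tree needed to attain it. Section V-B of [1] points out that regular observations and velocity promises restrict future information, and leaves the algorithms for regular observations to be developed case by case. In this article, we express such restrictions by one bound on the windows and solve the resulting game. The contributions are as follows.

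- For $N$ agents whose windows obey a common bound, we characterize the minimax cost exactly and show that $N+1$ trajectories suffice (Theorem 1).
- On finite models, we compute an optimal policy by a dynamic program whose table does not grow with $N$. If each agent has its own bound, the problem becomes coNP-hard (Proposition 2).
- For exactly observed inertial agents with common limits and a positive minimum speed, we find the worst-case optimal cost in the limit of many small agents. The robust safety condition cannot attain it (Theorem 2).
- For merging at a fixed time among $N$ identical, less agile agents without speed limits, we give the optimal clearance in closed form from every initial state (Theorem 3).

Section II formulates the problem, and Section III prepares the tools. Section IV gives the optimal policy, which Section V applies to inertial agents. Section VI discusses the results, and Section VII concludes.

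*Notations:* $x_+=\max\{x,0\}$, $|F|$ is the cardinality of $F$, and $\langle p,v\rangle$ is a state. Two sets *meet* if they intersect.

## II. Modelling and Problem Formulation

### A. System Model

We use the model of [1] with agents $s_0,\dots,s_N$, each on its own track. Agent $s_i$ has position $p_i$, velocity $v_i$ and resource demand $L_i$. It occupies the resource during the closed interval from $\inf\{t:p_i(t)>0\}$ to $\sup\{t:p_i(t)<L_i\}$. A *conflict* occurs if the interval of $s_0$ meets that of another agent, so ties count as conflicts. The other agents need not avoid one another.

The controlled agent $s_0$ satisfies $0\le v_0\le v_{\rm M}$ and $-a_{0,\rm m}\le\dot v_0\le a_{0,\rm M}$, and it accelerates as much as possible once it has entered. For its trajectory $\sigma$, we call the occupation interval $S(\sigma)=[t_{\rm in},t_{\rm out}]$ the *slot*. The scheduling cost of [1] is
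$$
C(\sigma)=v_{\rm M}t_{\rm in}+\frac{(v_{\rm M}-v_0(t_{\rm in}))^2}{2a_{0,\rm M}}. \tag{1}
$$

The other agents have a common demand $L_1$ and velocities in $[v_{\rm m},v_{\rm M}]$, where $0<v_{\rm m}<v_{\rm M}$. They are *speed-limited* if nothing else is imposed, and *inertial* if their accelerations also lie in $[-a_{1,\rm m},a_{1,\rm M}]$. All acceleration limits are positive, and we write $g_i=a_{i,\rm m}+a_{i,\rm M}$.

Decisions are made at times $0=t_0<\dots<t_K$, and $t_{K+1}=\infty$. At $t_k$, a deterministic policy observes all states and chooses the motion of $s_0$ until $t_{k+1}$. We denote by $V^{\rm phys}$ the infimum over policies of the worst-case cost, where a conflict costs $+\infty$.

### B. Formulation of the Scheduling Problem

Our main result concerns a more abstract game. Let $\Sigma$ be any set of trajectories with a common initial state. Each $\sigma\in\Sigma$ has a cost $C(\sigma)$ and a slot $S(\sigma)$, which is a nonempty compact interval.

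**Definition 1 (Envelope).** An envelope is a sequence of continuous non-decreasing functions $\Phi_k:\mathbb R\to\mathbb R$ with
$$\Phi_0(e)\ge\dots\ge\Phi_K(e)\ge e\quad\text{for all }e.$$
A *window* is a compact interval, possibly empty. It is *$k$-admissible* if it is empty or equals $[l,u]$ with $u\le\Phi_k(l)$.

Thus an agent that, as seen at $t_k$, may arrive as early as $e$ is known to leave by $\Phi_k(e)$. Subintervals of admissible windows are admissible.

**Definition 2 (Window Game).** The game starts from $0$-admissible windows $W_1^0,\dots,W_N^0$. At stage $k$, agent $s_0$ sees the windows $W_j^k$ and extends its trajectory to $t_{k+1}$, consistently with some member of $\Sigma$. If $k<K$, the environment then chooses $(k+1)$-admissible windows $W_j^{k+1}\subseteq W_j^k$. The final trajectory $\sigma$ is *safe* if $S(\sigma)$ meets no $W_j^K$. The outcome is $C(\sigma)$ if $\sigma$ is safe and $+\infty$ otherwise.

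**Problem:** Find the infimum $V^*$ over policies of the worst-case outcome, together with policies that attain or approach it.

### C. Sketch of the Article

We first relate the window game to physical agents. We then introduce *forks*, which are trees of trajectories that branch only when no single agent can threaten two branches. A fork with more members than threatening agents gives a safe policy. The main step is to show that no other way of being safe exists.

## III. Theoretical Preparations

### A. Information Extraction

Let $U_j^k$ be the set of times $s\ge t_k$ at which $s_j$ can occupy the resource, given its state at $t_k$. We use the envelopes
$$
\Phi_k^{\rm sp}(e)=e+\frac{L_1+(v_{\rm M}-v_{\rm m})(e-t_k)_+}{v_{\rm m}},\qquad
\Phi_k^{v}(e)=e+\frac{L_1+\frac12g_1(e-t_k)_+^2}{v}. \tag{2}
$$

**Proposition 1.** Take $W_j^0=U_j^0$.

1. For speed-limited agents, $V^{\rm phys}=V^*$ with the envelope $\Phi^{\rm sp}$.
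2. For inertial agents, $V^{\rm phys}\le V^*$ with the envelope $\Phi^{v_{\rm m}}$.
3. Let $s_j$ be inertial, $v\le v_{\rm M}$, and $[\alpha,\beta]\subseteq U_j^k\cap[t_{k+1},\infty)$ with $\beta\le\Phi_{k+1}^v(\alpha)$. Suppose that every acceleration profile with values in $[-a_{1,\rm m},a_{1,\rm M}]$ keeps $v_j$ in $[v_{\rm m},v]$ during $[t_k,\beta]$. Then $s_j$ can move so that $[\alpha,\beta]\subseteq U_j^{k+1}$.

*Proof:* See Appendix B. ∎

### B. Forks

Two distinct trajectories *split at stage $k$* if $k$ is the largest index for which they agree on $[0,t_k]$. Two slots are *$k$-separated* if one ends at some $e$ and the other starts strictly after $\Phi_k(e)$. A $k$-admissible window cannot meet both. Slots that are $k$-separated are also separated at all later stages.

**Definition 3 (Fork).** A finite set $F\subseteq\Sigma$ is a *fork* if, for every $k$, any two members that split at stage $k$ have $k$-separated slots. Let $S(F)$ be the union of its slots, and let $n_k(F)$ be the number of indices $j$ for which $W_j^k$ meets $S(F)$. The fork is *deficient* if $n_0(F)<|F|$.

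Subsets of forks are forks. A deficient fork with one member is a trajectory that avoids all windows, which is the robust safety condition of [1].

## IV. Minimax Control Policy

### A. Policy Statement and Optimality

The policy starts from a deficient fork $F$ and discards members as the windows shrink.

> **Algorithm 1** (the decision at $t_k$)
> 1. Group the members of $F$ by their motion between $t_k$ and $t_{k+1}$.
> 2. Choose a group $G$ with $n_k(G)<|G|$.
> 3. Execute its motion and set $F\leftarrow G$.

**Theorem 1.** In the window game, let $\mathcal A\subseteq\Sigma$.

1. If $\mathcal A$ contains a deficient fork, then Algorithm 1 started from that fork always ends with a safe member of it.
2. Otherwise, the environment has a strategy under which no member of $\mathcal A$ is safe.

Consequently, with $\inf\varnothing=+\infty$,
$$
V^*=\inf\Big\{\max_{\sigma\in F}C(\sigma):\ F\text{ is a fork},\ n_0(F)<|F|\le N+1\Big\}. \tag{3}
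$$

*Proof:* See Appendix C. ∎

The inequality $n_0(F)\ge|F|$ has the form of Hall's marriage condition [14]. Our proof of part 2 borrows the idea of Rado's proof of Hall's theorem [15], which shrinks the sets while preserving the condition.

**Remark 1.** Take for $\mathcal A$ the set of outputs of any safe policy. By Theorem 1, the policy can be pruned to at most $N+1$ of its own trajectories. If every initial window meets every slot, then every safe policy has at least $N+1$ outputs.

### B. Calculating the Minimum

A *finite model* is a layered directed graph with layers $X_0=\{x_0\},X_1,\dots,X_{K+1}$. Trajectories are paths from $x_0$ to $X_{K+1}$, and the last node determines the slot and the cost. Let $E$ be the number of arcs and $M$ the number of distinct slot endpoints.

**Proposition 2.** On a finite model, $O(EM^4+NM^2)$ operations suffice to decide whether $V^*\le c$ and, if so, to find a fork attaining this bound. If each agent has its own envelope, deciding whether a safe policy exists is coNP-hard.

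*Proof:* See Appendix D. ∎

A binary search over the terminal costs then gives an optimal policy.

## V. Optimal Performance Against Inertial Agents

For $0<\rho<1$, let $f$ be the piecewise linear function that agrees with $x^{\nu(\rho)}$ at $x=1,2,4,\dots$, and define $h$, where
$$
\nu(\rho)=\log_2\frac{2}{1-\rho},\qquad h(m)=\frac{f(m)-1}{1+\rho}. \tag{4}
$$
The number $h(m)$ will measure the room needed by a fork with $m$ members.

### A. Crossing Among Many Agents

Let the other agents be inertial, and let $L_0=L_1=L$. Agent $s_0$ starts from $\langle-D,v_{\rm M}\rangle$ with $D\ge v_{\rm M}^2/(2a_{0,\rm m})$, so it can stop, and its unobstructed cost is $D$. Define
$$
\Delta(N,L)=\sup_{\text{initial states of }s_1,\dots,s_N}\ \ \inf_{K,\,t_1,\dots,t_K}\ \big(V^{\rm phys}-D\big).
$$

A policy is *robustly safe* if the motion chosen at each $t_k$ can be continued to a trajectory whose slot avoids all $U_j^k$. This is the invariant maintained in [1] and [5]. Let $\Delta_{\rm rob}$ be defined like $\Delta$, using only such policies. Put
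$$\kappa=\frac1{2a_{0,\rm m}}+\frac1{2a_{0,\rm M}}.$$

**Theorem 2.** Fix the kinematic limits, $D$ and $\theta\in(0,1)$, and let $N=\lfloor L^{-\theta}\rfloor$. Then
$$
\lim_{L\to0}\Delta(N,L)=\kappa\,(v_{\rm M}-v_\theta)_+^2,\qquad
v_\theta=\frac{g_0}{g_1}\,v_{\rm m}\big(1-2^{1-1/\theta}\big). \tag{5}
$$
In contrast, $\liminf_{L\to0}\Delta_{\rm rob}(N,L)\ge\kappa v_{\rm M}^2$, and $\Delta_{\rm rob}(N,L)\to\infty$ if $\theta>2/3$.

*Proof:* See Appendix E. ∎

### B. Merging at a Fixed Time

Slots and windows may also be intervals in space. Suppose that all agents have the above acceleration limits but no speed limits. Agent $s_0$ must join their lane at a fixed time $T$, which is safe if $|p_0(T)-p_j(T)|>L$ for all $j$. This is a double-integrator, $N$-pursuer version of the game in [13].

Let $[A,B]$ and $[A_j,B_j]$ be the sets of positions that $s_0$ and $s_j$ can reach at $T$. Order the agents so that $A_1\le\dots\le A_N$, and set $B_0=-\infty$ and $A_{N+1}=+\infty$.

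**Theorem 3.** Let $\rho=g_1/g_0<1$. A safe policy exists for some finite set of decision times if and only if
$$
L<\max_{0\le i<j\le N+1}\min\left\{\frac{B-A}{2h},\ \frac{A_j-A}{2h+1},\ \frac{B-B_i}{2h+1},\ \frac{A_j-B_i}{2h+2}\right\}, \tag{6}
$$
where $h=h(j-i)$ and $(B-A)/0=+\infty$.

*Proof:* See Appendix F. ∎

## VI. Discussions

### A. Intuitions

Yang and Shen explain the performance of their policy by its postponing the choice between passing before and after the other agent. Theorem 1 makes this exact. Two options must be kept together until one agent cannot threaten both, and $s_0$ needs more options than there are agents threatening them.

In (5), $\kappa(v_{\rm M}-v)^2$ is the excess cost of slowing once to velocity $v$. Slowing down helps because a given displacement then causes a larger change in arrival time. The optimal crossing velocity is $\min\{v_\theta,v_{\rm M}\}$, whereas a robustly safe policy must almost stop.

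For example, take $v_{\rm M}=20$ and the limits $a_{i,\rm m}=4$, $a_{i,\rm M}=3$ used in [1], with $v_{\rm m}=15$. The limit (5) is about $13.8$, $45.6$ and $83.4$ for $\theta=1/4$, $1/2$ and $3/4$. Robustly safe policies pay at least $116.6$ in the first two limits, and their cost diverges in the third.

### B. Generalizations and Limitations

Theorem 1 does not use the dynamics of $s_0$ or the form of (1). Jerk limits, drag and energy costs are therefore allowed. Noisy or delayed observations give a safe policy whenever the resulting nested windows obey an envelope.

Some guaranteed gain of information is necessary. If the initial windows are already $K$-admissible, each meets at most one slot of a fork, and (3) reduces to the robust safety condition. Our improvement thus does not apply when observations may cease or agents may park in the resource, both of which [1] allows.

For inertial agents at a crossing, the envelope discards some velocity information. There, Algorithm 1 is safe for every $L$, but we prove optimality only in the asymptotic worst-case sense of Theorem 2.

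## VII. Conclusion

This article solved the multi-stage minimax scheduling problem against $N$ agents whose windows obey a common envelope. The optimal cost is an infimum over trees of at most $N+1$ trajectories, and the online decision only counts windows. For inertial agents, the same criterion gave the limiting cost of crossing among many agents and the exact clearance for merging at a fixed time.

## Appendix

### A. Lemmas

**Lemma 1.** Let the members of $\mathcal A\subseteq\Sigma$ agree on $[0,t_k]$. Consider finitely many windows, not necessarily admissible, and let $n(F)$ count those that meet $S(F)$. Suppose that
$$
n(F)\ge|F|\quad\text{for every fork }F\subseteq\mathcal A. \tag{7}
$$
Then the windows can be replaced by $k$-admissible subwindows so that (7) still holds.

*Proof:* It suffices to replace one nonempty window $W=[l,u]$, since the step can be repeated. Call a fork $F\subseteq\mathcal A$ *critical* if $n(F)=|F|$ and $W$ meets $S(F)$. We need an admissible subwindow that meets $S(F)$ for every critical $F$. If there is no critical fork, take the empty window. Otherwise, put
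$$
\omega(F)=\max\big(W\cap S(F)\big),\qquad e=\inf_{F\text{ critical}}\omega(F),\qquad W'=[e,\min\{u,\Phi_k(e)\}].
$$

Suppose that $W'$ misses $S(G)$ for a critical $G$. Since $e\le\omega(G)\le u$, we have $\Phi_k(e)<\omega(G)\le u$. As $S(G)$ is compact and $\Phi_k$ is continuous, $S(G)$ misses $[e,\Phi_k(e+\eta)]$ for some $\eta>0$. Choose a critical $F$ with $x=\omega(F)\le e+\eta$. Then
$$
e\le x\le\Phi_k(x)<\omega(G)\le u.
$$

Every slot of $G$ either ends before $e$ or starts after $\Phi_k(x)$. Call the corresponding subsets $G^-$ and $G^+$. Since $x<u$ is the last point of $W\cap S(F)$, every slot of $F$ either ends by $x$ or starts after $u$. Call these subsets $F^-$ and $F^+$.

All slots of $F^-\cup G^-$ are $k$-separated from all slots of $F^+\cup G^+$, and members of $\mathcal A$ split at stage $k$ or later. Hence
$$
P=F^-\cup G^+,\qquad Q=G^-\cup F^+
$$
are forks, and $|P|+|Q|=|F|+|G|$.

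For a window $I$, let $\chi_I(F)$ be $1$ if $I$ meets $S(F)$ and $0$ otherwise. We claim that
$$
\chi_I(P)+\chi_I(Q)\le\chi_I(F)+\chi_I(G). \tag{8}
$$
A violation requires $I$ to meet both parts of one of $F,G$ and to miss the other fork. If $I$ meets $S(F^-)$ and $S(F^+)$, it contains $[x,u]$ and hence $\omega(G)\in S(G)$. If it meets $S(G^-)$ and $S(G^+)$, it contains $x\in S(F)$. This proves (8).

Summing (8) over the windows and using (7) gives
$$
|P|+|Q|\le n(P)+n(Q)\le n(F)+n(G)=|P|+|Q|.
$$
Thus $n(Q)=|Q|$, and (8) is an equality for every window. Since $W$ meets both $S(F)$ and $S(G)$, it meets $S(Q)$, so $Q$ is critical. But $W$ misses $S(F^+)$, and therefore $\omega(Q)<e$. This contradicts the definition of $e$. ∎

**Lemma 2.** The function $h$ is increasing, $h(1)=0$, and $h(m)=\Theta(m^{\nu(\rho)})$ as $m\to\infty$. For $m\ge2$,
$$
h(m)=\rho h(m)+1+\min_{i+j=m,\ i,j\ge1}\big(h(i)+h(j)\big). \tag{9}
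$$

*Proof:* The function $f$ is increasing and convex, with $x^\nu\le f(x)\le(2x)^\nu$ and $f(2x)=2f(x)/(1-\rho)$ for $x\ge1$. Hence $f(i)+f(j)\ge2f(m/2)=(1-\rho)f(m)$. Equality holds for $i=\lfloor m/2\rfloor$, because $f$ is affine between consecutive integers. Substituting (4) gives (9). ∎

### B. Proof of Proposition 1 in Section III-A

Let $P^+(s)$ and $P^-(s)$ be the positions of $s_j$ under its fastest and slowest motions from $t_k$. Convex combinations of feasible motions are feasible, so
$$U_j^k=\{s\ge t_k:P^+(s)\ge0,\ P^-(s)\le L_1\}.$$
These sets are nested compact intervals.

We have $P^+(s)-P^-(s)\le r(s-t_k)$, where $r(x)=(v_{\rm M}-v_{\rm m})x$ for speed-limited agents and $r(x)=g_1x^2/2$ for inertial agents. If $U_j^k=[\alpha,\beta]$, then
$$
L_1\ge P^-(\beta)\ge-r(\alpha-t_k)+v_{\rm m}(\beta-\alpha).
$$
So $U_j^k$ is $k$-admissible for the envelope in part 1 or part 2, respectively.

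Now feed the windows $U_j^k$ to a safe policy of the window game, and let $t_k\le t_{\rm in}<t_{k+1}$. The whole trajectory is fixed at stage $k$. Its slot misses all $U_j^k$, since the environment could otherwise keep a common point as a window until stage $K$. No conflict occurs, and $V^{\rm phys}\le V^*$ follows in both cases.

For part 3, mix the fastest and slowest motions on $[t_k,t_{k+1}]$ with weights $w$ and $1-w$. Let $P_w^\pm$ be the extreme positions from the resulting state. Choose the least $w\in[0,1]$ with $P_w^+(\alpha)\ge0$, which exists because $w=1$ qualifies. If $w=0$, then $P_w^-(\beta)=P^-(\beta)\le L_1$. Otherwise $P_w^+(\alpha)=0$. The speed limits do not bind, so
$$
P_w^-(\beta)\le-r(\alpha-t_{k+1})+v(\beta-\alpha)\le L_1.
$$
In either case $[\alpha,\beta]\subseteq U_j^{k+1}$.

For speed-limited agents, the same calculation holds with $v=v_{\rm m}$ and no extra hypothesis. They can therefore imitate any strategy of the environment while maintaining
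$$
W_j^k\cap[t_k,\infty)\subseteq U_j^k. \tag{10}
$$
If the resulting slot meets $W_j^K$, then by (10) it meets $U_j^k$ at the stage with $t_k\le t_{\rm in}<t_{k+1}$. Changing the motion of $s_j$ after $t_k$ now produces a conflict without changing the trajectory of $s_0$. Hence $V^{\rm phys}\ge V^*$. ∎

### C. Proof of Theorem 1 in Section IV-A

For part 1, suppose that the members of $F$ agree on $[0,t_k]$ and that $n_k(F)<|F|$. Members of different groups split at stage $k$, so each window meets the slots of at most one group. Therefore
$$\sum_Gn_k(G)=n_k(F)<\sum_G|G|,$$
and step 2 of the algorithm is possible. As windows shrink, $n_{k+1}(G)<|G|$. At stage $K$ the groups are singletons, so the chosen trajectory meets no window.

For part 2, let $\mathcal A_k$ consist of the members of $\mathcal A$ that agree with the actual motion on $[0,t_k]$. The environment maintains (7) for $\mathcal A_k$ and the windows $W_j^k$. This holds at $k=0$ by hypothesis. After the move of $s_0$, it holds for $\mathcal A_{k+1}\subseteq\mathcal A_k$, and Lemma 1 supplies the windows $W_j^{k+1}$. If the final trajectory $\sigma$ lies in $\mathcal A$, then (7) for the fork $\{\sigma\}$ shows that $\sigma$ is unsafe. This argument does not need the initial windows to be admissible.

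Finally, apply both parts to $\mathcal A=\{\sigma:C(\sigma)\le c\}$. Any $N+1$ members of a larger fork form a deficient fork, which gives (3). ∎

### D. Proof of Proposition 2 in Section IV-B

Keep only the paths of cost at most $c$. For $x\in X_k$, let $Z_k(x;\alpha,\beta)$ be the largest value of $|F|-n_0(F)$ over forks of paths from $x$ with $\min S(F)=\alpha$ and $\max S(F)=\beta$. It is $-\infty$ if there is no such fork. For $k=K+1$, it is read off from the slot of $x$.

Let $q(e,e')$ be the number of initial windows containing $[e,e']$. Then
$$
Z_k(x;\alpha,\beta)=\max\Big\{\max_{x\to x'}Z_{k+1}(x';\alpha,\beta),\ \max_{\substack{e\ge\alpha\\ \Phi_k(e)<e'\le\beta}}\big[Z_k(x;\alpha,e)+q(e,e')+Z_k(x;e',\beta)\big]\Big\}.
$$

Indeed, either all members use the same first arc, or two members with consecutive slots use different first arcs. In the latter case these slots are $k$-separated, and we cut the fork between them. Conversely, two forks from $x$ on either side of such a gap have a fork as their union. Exactly $q(e,e')$ windows meet both.

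Tabulating $q$ and the terminal counts takes $O(NM^2)$ operations. Filling the table backward in $k$, by increasing $\beta-\alpha$, takes $O(EM^4)$. By Theorem 1, $V^*\le c$ exactly when some entry of $Z_0$ is positive, and backtracking gives the fork.

For hardness, we use 3-PARTITION, which is strongly NP-complete [17]. It asks whether integers $z_1,\dots,z_{3m}\in(R/4,R/2)$ with sum $mR$ can be divided into $m$ groups of sum $R$. Take $K=1$ and $|X_1|=1$. The slots are single points forming $m$ blocks of $R$ consecutive integers, with gaps larger than $R$ between blocks. All initial windows contain all slots, and the final window of agent $j$ has length at most $z_j-1$. It covers at most $z_j$ points, all in one block. Hence the environment can cover every slot exactly when the partition exists. ∎

### E. Proof of Theorem 2 in Section V-A

Put $\rho_\theta=1-2^{1-1/\theta}$, so that $\nu(\rho_\theta)=1/\theta$. Let $y=v_{\rm M}t-p_0-D$. Then $\dot y=v_{\rm M}-v_0\ge0$, and both $y+\dot y^2/(2a_{0,\rm M})$ and $y-\dot y^2/(2a_{0,\rm m})$ start from zero and are non-decreasing. The first equals $C-D$ at entry. Hence
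$$
C(\sigma)-D\ge\kappa\,(v_{\rm M}-v_0(t))^2\quad\text{for all }t\le t_{\rm in}. \tag{11}
$$

**1) Upper bound.** We construct a fork of Cantor type, similar to the nested interval constructions in Schmidt's game [16]. Fix $0<v<v'<\min\{v_\theta,v_{\rm M}\}$, and choose $\rho$ with
$$\frac{g_1v'}{g_0v_{\rm m}}<\rho<\rho_\theta.$$

Let $s_0$ cruise and then brake fully to the state $\langle-\varepsilon,v\rangle$. For small $\varepsilon$, every continuation has velocity in $[v/2,v']$ until entry. As $\varepsilon\to0$, the excess costs $C-D$ of these continuations tend uniformly to $\kappa(v_{\rm M}-v)^2$. Their entry times fill an interval whose length $d_0>0$ is independent of $L$ and tends to zero with $\varepsilon$. Fix $\varepsilon$ so small that
$$
\frac{g_1}{2v_{\rm m}}\Big(\sqrt{2v'd/g_0}+d\Big)^2\le\rho d\quad\text{for }0\le d\le d_0. \tag{12}
$$

Put $\lambda=2L/v+2L/v_{\rm m}$. Suppose that, at some point of a continuation, the possible entry times include an interval $[\alpha,\beta]$ of length $d=\lambda h(m)$. We claim that there are $m$ further continuations entering in $[\alpha,\beta]$ that form a fork for $\Phi^{v_{\rm m}}$, whenever the decision times include a suitable finite set.

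The case $m=1$ is trivial. For $m\ge2$, brake fully until the earliest possible entry time is $\alpha$. This leaves the latest one unchanged. Then accelerate fully until the latest one is $\beta$, which leaves the earliest unchanged. Both events occur before entry, by continuity. Make the resulting time $t$ a decision time.

From this state, the fastest motion reaches $0$ at time $\alpha$. The slowest is then at $-g_0(\alpha-t)^2/2$, and it reaches $0$ at time $\beta$. Thus $\alpha-t\le\sqrt{2v'd/g_0}$. By (12), the envelope at $t$ and at all later times satisfies
$$\Phi(e)\le e+L/v_{\rm m}+\rho d\quad\text{for }e\le\beta.$$

Take $i,j$ attaining the minimum in (9). Apply the induction hypothesis, from the state at $t$, to $[\alpha,\alpha+\lambda h(i)]$ and $[\beta-\lambda h(j),\beta]$. By (9), the gap between these intervals is $\lambda+\rho d$. Slots have length at most $2L/v$, so those of the left fork end by $e=\alpha+\lambda h(i)+2L/v\le\beta$. Those of the right fork start no earlier than $e+2L/v_{\rm m}+\rho d>\Phi(e)$. The union is a fork, which proves the claim.

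Since $\theta\nu(\rho)<1$, we have $\lambda h(N+1)\to0$. For small $L$ there is thus a fork with $N+1$ members. It is deficient for all initial states of the others. Apply Theorem 1 and Proposition 1(2), and then let $\varepsilon\to0$ and $v\uparrow\min\{v_\theta,v_{\rm M}\}$. This gives the upper bound in (5).

**2) Lower bound.** Since $\Delta\ge0$, we may assume $v_\theta<v_{\rm M}$. Fix $v\in(v_\theta,v_{\rm M})$, put $c=\kappa(v_{\rm M}-v)^2$, and let $\mathcal A=\{\sigma:C(\sigma)-D\le c\}$. By (11), its members have velocity at least $v$ before entry. They enter during $J=[D/v_{\rm M},(D+c)/v_{\rm M}]$. Choose $\bar v\in(v_{\rm m},v_{\rm M})$ and $\rho\in(\rho_\theta,1)$ with $\rho\le g_1v/(g_0\bar v)$, and put $\lambda=L/\bar v$.

We claim that the entry times of a nonempty fork $F\subseteq\mathcal A$ for $\Phi^{\bar v}$ span a length $d\ge\lambda h(|F|)$. Let $|F|\ge2$, let $k$ be the first stage at which two members split, and let $\alpha$ be the earliest entry time. Then $\alpha\ge t_k$, because the motion after entry is prescribed. At time $\alpha$, every member is within $g_0(\alpha-t_k)^2/2$ of the resource, so
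$$d\le \frac{g_0(\alpha-t_k)^2}{2v}.$$
Some two members with consecutive slots split at stage $k$. The gap between these slots exceeds
$$\lambda+\frac{g_1(\alpha-t_k)^2}{2\bar v}\ge\lambda+\rho d.$$
If $i$ and $j$ members lie on the two sides of the gap, induction gives $d>\lambda h(i)+\lambda h(j)+\lambda+\rho d$. The claim follows from (9). Consequently,
$$
|F|=O\big(L^{-1/\nu(\rho)}\big)=o(N), \tag{13}
$$
uniformly over the decision times.

We now place the other agents. Put $\hat v=(v_{\rm m}+\bar v)/2$, and fix $0<\tau\le D/v_{\rm M}$ with $2g_1\tau\le\bar v-\hat v$. Cover $J$ by $Q$ intervals $I=[z,z+d_1]$ with $z\in J$ and
$$d_1=\min\{\tau,\ a_{1,\rm m}\tau^2/(2\bar v)\}.$$
The number $Q$ does not depend on $L$. To each $I$, assign $\lfloor N/Q\rfloor$ agents starting from $\langle-\hat vz,\hat v\rangle$. They keep their velocity until $z-\tau$, when their windows contain $I$. We may add the times $z-\tau$ to the decision times, since this only helps $s_0$.

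From time $z-\tau$, consider the window game for this group, with all windows equal to $I$ and the envelope $\Phi^{\bar v}$. Restrict $\mathcal A$ to the members that enter during $I$ and agree with the motion so far. Each window meets each of their slots, so (13) gives (7) for small $L$. Hence the strategy of Appendix C is available.

The velocities of the group cannot leave $[v_{\rm m},\bar v]$ before $z+\tau$. By Proposition 1(3), the group can imitate that strategy while maintaining (10). All groups do so simultaneously. If the trajectory of $s_0$ lies in $\mathcal A$, it enters during some $I$, and an agent of that group can cause a conflict as in Appendix B. Thus $\Delta\ge c$ for small $L$. Letting $v\downarrow v_\theta$ proves (5).

**3) Robustly safe policies.** Fix $c\ge0$, and put $T=(D+c)/v_{\rm M}+v_{\rm M}/a_{0,\rm m}$ and $\delta=(T+1)/N$. Let the other agents move at velocity $(v_{\rm m}+v_{\rm M})/2$ and arrive at times $\delta,2\delta,\dots,N\delta$. Suppose that a robustly safe policy has excess cost at most $c$ in this run. Constants below do not depend on $L$ or on the policy.

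Let $t_k$ be the last decision time at which $s_0$ can still stop at a nonpositive position. Let $\sigma'$ be the continuation, avoiding all $U_j^k$, of the motion chosen then. Its entry time $\alpha$ is at most $T$. Indeed, either $\sigma'$ is the actual trajectory, or $t_{k+1}\le(D+c)/v_{\rm M}$ and $s_0$ can no longer stop at $t_{k+1}$.

Put $\tau=\alpha-t_k$. Since
$$\frac{v_0(t_k)^2}{2a_{0,\rm m}}\le-p_0(t_k)\le v_0(t_k)\tau+\frac{a_{0,\rm M}\tau^2}2,$$
the velocity along $\sigma'$ is $O(\tau)$ on $[t_k,\alpha]$.

An agent due at time $z\ge t_k$ can brake. Its window therefore contains $[z,z+c_1\min\{z-t_k,1\}^2]$ for a constant $c_1>0$. If $\tau\ge2\delta$, the last arrival time $z\le\alpha$ satisfies $z-t_k\ge\tau/2$ and $\alpha-z<\delta$. Its window must miss $\alpha$, so $c_1\min\{\tau/2,1\}^2<\delta$. In all cases, $\tau=O(\sqrt\delta)$ as $N\to\infty$.

It follows that $v_0(t_k)=O(\sqrt\delta)$. By (11), no fixed $c<\kappa v_{\rm M}^2$ is possible for small $L$.

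Moreover, the slot of $\sigma'$ contains no arrival time, so it is shorter than $\delta$. The distance covered during it is therefore
$$L=O(\tau\delta+\delta^2)=O(N^{-3/2}).$$
For $\theta>2/3$ this fails for small $L$, whatever $c$ was fixed. ∎

### F. Proof of Theorem 3 in Section V-B

Take the slot $\{p_0(T)\}$. The window of $s_j$ is its interval of reachable positions at $T$, enlarged by $L$ on each side. With $r_k=g_0(T-t_k)^2/2$, the envelope is $\Phi_k(e)=e+2L+\rho r_k$. An agent can make its next window any subinterval of the current one with the maximal admissible length. It can also cause a conflict at any point of its last window. So Theorem 1 applies exactly.

Consider a fork with $m\ge2$ members whose first split is at stage $k$. Its slots span a length $d\le r_k$, and one of its gaps exceeds $2L+\rho d$. Induction with (9) gives $d>2Lh(m)$.

Conversely, let $\lambda>2L$. Any interval of reachable positions with length $\lambda h(m)$ supports a fork with $m$ members. This is trivial for $m=1$. For $m\ge2$, brake and then accelerate until the reachable interval is exactly the given one, and place a decision time there. Then recurse on the two end intervals given by (9). They are separated at that time, because their gap is $\lambda+\rho\lambda h(m)$.

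Now $L$ is smaller than the $(i,j)$ term of (6) exactly when
$$I_{ij}=[A,B]\cap(B_i+L,\ A_j-L)$$
is nonempty and, if $j-i\ge2$, longer than $2Lh(j-i)$. In that case $I_{ij}$ supports a fork with $j-i$ members. It meets at most $j-i-1$ windows, so this fork is deficient.

For the converse, take an inclusion-minimal deficient fork $F$. No window lies strictly between two consecutive slots. Otherwise, as all windows have equal length, none would meet both sides of that gap, and one side would be a smaller deficient fork.

The windows missing $S(F)$ are therefore windows $1,\dots,i$ on its left and $j,\dots,N$ on its right. Hence $S(F)\subseteq I_{ij}$ and $|F|\ge j-i$. The bound on the span shows that $I_{ij}$ has the required length. ∎

## References

[1] F. Yang and Y. Shen, "A minimax framework for two-agent scheduling with inertial constraints," arXiv:2201.04874, 2022.

[2] F. Yang and Y. Shen, "Distributed scheduling at non-signalized intersections with mixed cooperative and non-cooperative vehicles," arXiv:2208.00141, 2022.

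[3] K. Dresner and P. Stone, "A multiagent approach to autonomous intersection management," *J. Artif. Intell. Res.*, vol. 31, 2008.

[4] D. Miculescu and S. Karaman, "Polling-systems-based autonomous vehicle coordination in traffic intersections with no traffic signals," arXiv:1607.07896, 2016.

[5] H. Ahn, A. Rizzi, A. Colombo, and D. Del Vecchio, "Robust supervisors for intersection collision avoidance in the presence of uncontrolled vehicles," arXiv:1603.03916, 2016.

[6] T. Nyberg, A. Gautier, and J. Tumova, "Hope for the best, prepare for the worst: Occlusion-aware contingency planning for autonomous vehicles," arXiv:2607.03155, 2026.

[7] I. M. Mitchell, A. M. Bayen, and C. J. Tomlin, "A time-dependent Hamilton–Jacobi formulation of reachable sets for continuous dynamic games," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[8] P. O. M. Scokaert and D. Q. Mayne, "Min-max feedback model predictive control for constrained linear systems," *IEEE Trans. Autom. Control*, vol. 43, 1998.

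[9] J. Hardy and M. Campbell, "Contingency planning over probabilistic obstacle predictions for autonomous road vehicles," *IEEE Trans. Robot.*, vol. 29, 2013.

[10] L. Zheng et al., "Contingency planning for safety-critical autonomous vehicles: A review and perspectives," arXiv:2601.14880, 2026.

[11] F. L. Chernous'ko, "A problem of evasion from many pursuers," *J. Appl. Math. Mech.*, vol. 40, 1976.

[12] Z. Abel et al., "Escaping a polygon," arXiv:2007.08965, 2020.

[13] S. A. Ganebny, S. S. Kumkov, S. Le Ménec, and V. S. Patsko, "Differential game model with two pursuers and one evader," *Contrib. Game Theory Manag.*, vol. 5, pp. 83–96, 2012.

[14] P. Hall, "On representatives of subsets," *J. London Math. Soc.*, vol. 10, 1935.

[15] R. Rado, "Note on the transfinite case of Hall's theorem on representatives," *J. London Math. Soc.*, vol. 42, 1967.

[16] W. M. Schmidt, "On badly approximable numbers and certain games," *Trans. Amer. Math. Soc.*, vol. 123, 1966.

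[17] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.
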